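# PIECEWISE POLYNOMIAL LAWS CAN DETERMINE A CONTINUOUS OPERATOR THAT NO ALGORITHM CAN LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symbolic regression with a learnable operator describes several laws by formulas that share one unknown function. Anonymous (2026) gave conditions under which the shortest description determines that function within a smooth finite-parameter family. We find how far such a guarantee can go when the operator may be any continuous function of one variable. We keep the elementary library and the node count, take piecewise polynomial laws with rational coefficients on boxes, and compare operators on one fixed unit interval. The sets of operators left by the shortest descriptions are then exactly the nonempty effectively analytic sets. Every such set arises from a 61-node description of three constructed laws, one in sixteen variables and one in a single variable that is listed twice. Neither law alone constrains the operator on that interval. Thus piecewise polynomial laws can force Bessel's $J_0$ or any other computable function. They can also force a function to which no algorithm converges, and whether they determine the operator is undecidable. If some shortest description has a Lipschitz operator, a forced function is computable, but its error can decay more slowly than any given computable rate as the fit improves.

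## 1 INTRODUCTION

> *"… if the resulting set of functional equations has one and only one solution for φ, φ is a recursive function."* Gödel (1934), reporting a proposal of Herbrand

Symbolic regression (SR) looks for short formulas over a library of functions. Anonymous (2026) adds one learnable operator to the library, charges one node for each use, and shares the operator across several laws. On three laws that contain $J_0$, the search often returns $J_0$. That paper also proves that several laws can determine the operator when no single law does, and it ends by asking for laws that need a function nobody has named.

Its theorems concern a fixed smooth family with finitely many parameters. The splines and networks used in practice stand in for an arbitrary function, and one would enlarge them if the fit were poor. This raises three questions. Can the operator in a shortest description be more complicated than the laws? If the laws determine it, can a search find it? And does a good fit imply a nearly correct operator?

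We answer these questions for continuous operators of one argument, compared on a fixed interval, by classifying what piecewise polynomial laws can determine (Section 3). They can force every computable function, and more precisely they can force exactly the hyperarithmetic ones. Some of these cannot be approached by any algorithm, even one that is given the laws exactly and runs forever. Identification therefore does not imply learnability.

Over the natural numbers it has long been known that equations can define noncomputable functions (Section 4). In SR, however, nobody supplies the equations. The search may use any formula and any real constants, and it may store whole laws inside the operator. Our main task is to construct laws for which every shortest description imposes the equations we intend. This requires a lower bound on formula size that holds against all continuous operators.

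## 2 SHORTEST DESCRIPTIONS WITH A CONTINUOUS OPERATOR

We use the library of the $J_0$ experiment of Anonymous (2026): unary $\sqrt{\cdot},\exp,\log,\sin,\cos$ and binary $+,-,\times,/$. The operator $\varphi$ is any continuous function $\mathbb R\to\mathbb R$. The leaves of a tree are variables or real constants, and its size is its number of nodes. We write $T[\varphi](z)$ for the value of a tree $T$ at $z$.

A law is *explicit* if it is given on a box with rational corners by a formula in the variables, rational numbers, $+,-,\times$ and $|\cdot|$. Such laws are piecewise polynomial. A *description* of a finite list $\mathbf f$ of laws consists of one operator and one tree per law, with each tree defined and equal to its law on the whole box. A description is *shortest* if its total size is minimal. Since $|u|=\sqrt{u\cdot u}$, explicit laws always have a shortest description.

We compare operators on an interval $U=[\kappa,\kappa+1]$, where $\kappa$ is one fixed integer. The *trace* of $\varphi$ is $g(x)=\varphi(\kappa+x)$, $x\in[0,1]$. Let $S(\mathbf f)\subseteq C[0,1]$ be the set of traces of shortest descriptions. The laws *force* $g$ if $S(\mathbf f)=\{g\}$. As in Anonymous (2026), $g$ and $\alpha g+\beta$ with $\alpha\ne0$ are *equivalent*, and the laws *determine* the operator if all their traces are equivalent.

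## 3 WHICH OPERATORS CAN BE DETERMINED?

Appendix A gives the full statements and proofs. Here we describe them informally.

**Classification (Theorem 1).** Call a set of functions *effectively analytic* if it consists of the limits that one program can produce when it is allowed infinitely many guesses. The sets $S(\mathbf f)$ are exactly the nonempty sets of this kind. The same three formulas always suffice: $\varphi(x)$, a second copy of $\varphi(x)$, and the 57-node tree

$$T=\varphi(s+Y_0)\cdot\big(W_1W_2+W_3-\varphi(W_4)\big),\qquad W_i=\varphi\big(s+\varphi(s+Y_i)\big),\qquad Y_i=y_{i1}+y_{i2}+y_{i3}.\tag{1}$$

The first law fixes $\varphi$ on an interval away from $U$, where it stores a program. The law in sixteen variables has three regions. In one, the motion of its local minima shows that any formula needs at least 56 nodes. In another, a single value identifies $T$ among the formulas that remain. In the third, the law is zero, and $T$ vanishes only if the rest of $\varphi$ records a correct run of the program.

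**Determined but not learnable (Corollary 2).** Taking a set with one element, we can force any computable function. For example, there are piecewise polynomial laws all of whose shortest descriptions have $\varphi=J_0$ on $U$. We can also force a function that encodes all true statements of arithmetic. No search converges to it, even up to scale and offset, and randomness does not help. Nor can any algorithm decide whether given laws determine the operator.

**Lipschitz operators (Theorem 3).** If some shortest description has a Lipschitz operator, a forced trace can be computed. This brings no general error bound. For any computable $\Lambda$, there are laws that force a linear trace while uniformly Lipschitz operators with error $1/(8j)$ fit the laws to within $2^{-\Lambda(j)}$.

## 4 RELATED WORK

**Identifying a shared operator.** The minimum-size problem and the idea of sharing one operator are due to Anonymous (2026). That paper proves local identification under rank conditions and generic global identification under a tangent condition. Boullé et al. (2026) study identification over a prescribed dictionary of terms. Both concern finitely many unknown parameters, and our examples contradict neither.

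**Functions defined by equations.** Kalmár (1955) showed that equations over $\mathbb N$ can have a unique solution that is not computable. The functions so defined are the hyperarithmetic ones (Grzegorczyk et al., 1958; Robinson, 1967). Our Lemma 3 is a counterpart for continuous functions on an interval, a setting in which Tucker & Zucker (2002, §6.4) ask whether equations can define a noncomputable function. Taylor (2006) proved that satisfiability of identities by continuous operations on $\mathbb R$ is undecidable. In all this work the equations are given, while here they must arise from minimizing size.

**Universality and unique solutions.** Cooper et al. (2018) show that every graphon is part of one forced by finitely many densities, and we borrow their word "force". Unique solutions of continuous differential equations are computable (Collins & Graça, 2009), while those of discontinuous ones need not be (Bournez & Gozzi, 2024). The computability claim in Theorem 3 is the standard compactness argument behind the former result.

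**Techniques.** Encoding analytic sets by machine runs with a recurrence condition follows Harel (1986). Replacing a variable by a sum and freezing most of its terms is familiar from Boolean formula lower bounds (Andreev, 1987). Randomness is removed by the usual majority argument.

## 5 CONCLUSION

With a continuous operator, the shortest description of piecewise polynomial laws can force any hyperarithmetic function on a fixed interval, and no other function. A general theorem that turns identification into recovery must therefore restrict the operator. A Lipschitz assumption restores computability but gives no rate.

Our laws are designed for the proof, and we make no claim about typical physical laws. We treat one unary operator and have not minimized the number of variables or nodes. We also do not know whether the classification survives when the laws must be polynomials.

## A OPERATORS FORCED BY SHORTEST DESCRIPTIONS

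### A.1 Definitions and statements

A *polygon* is a continuous piecewise linear function on $[0,1]$ with rational vertices. Norms are uniform norms. A function is *computable* if an algorithm, given $j$, returns a polygon within $2^{-j}$ of it.

Let $\mathcal T$ be a decidable set of finite sequences of natural numbers that is closed under taking prefixes. Suppose that an algorithm assigns a polygon $p_\zeta$ to each $\zeta\in\mathcal T$, and that $\|p_{\zeta'}-p_\zeta\|\le2^{-|\zeta'|}$ whenever $\zeta'$ extends $\zeta$ by one term. The limits along the infinite branches of $\mathcal T$ form an *effectively analytic* set. By Kleene's normal form, applied to Cauchy sequences of polygons, these are the usual $\Sigma^1_1$ subsets of $C[0,1]$.

We use the following standard facts (Moschovakis, 2009; Sacks, 1990).

- In computable Polish spaces, projections of arithmetical sets are $\Sigma^1_1$.
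- A singleton $\{g\}$ is $\Sigma^1_1$ exactly when $g$ is hyperarithmetic.
- The set of true sentences of arithmetic is hyperarithmetic but not arithmetical.
- Deciding that a computable tree has no infinite branch is $\Pi^1_1$-complete.

**Theorem 1 (Classification).** *In the setting of Section 2, there is an integer $\kappa$ for which the following hold.*

*(a) For every finite list $\mathbf f$ of explicit laws, $S(\mathbf f)$ is nonempty and effectively analytic.*

*(b) From a program for a nonempty effectively analytic set $S$, one can compute explicit laws $f$ in one variable and $F$ in sixteen variables with $S(f,f,F)=S$. The minimum size is 61, and it is attained by the trees $\varphi(x),\varphi(x),T$.*

*(c) These laws satisfy $S(f)=S(F)=C[0,1]$.*

**Corollary 2 (Identification without learning).** *With this $\kappa$:*

*(a) A function is forced by some finite list of explicit laws if and only if it is hyperarithmetic.*

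*(b) There is a forced $g$ such that no randomized algorithm has positive probability of printing rational triples that converge to the values at $0,\frac12,1$ of a function equivalent to $g$.*

*(c) Deciding whether explicit laws determine the operator is $\Pi^1_1$-hard, even when the minimum size and a shortest list of trees are given.*

**Theorem 3 (Lipschitz operators).** *With this $\kappa$:*

*(a) A function $g$ is forced by explicit laws that have a shortest description with a Lipschitz operator if and only if $g$ is computable and Lipschitz.*

*(b) For every computable $\Lambda:\mathbb N\to\mathbb N$, there are such laws $(f,f,F)$ that force $g(x)=x$, and operators $\varphi_1,\varphi_2,\dots$ with a common Lipschitz constant, with the following properties. Each $\varphi_j$ fits $f$ exactly and satisfies $\|T[\varphi_j]-F\|\le2^{-\Lambda(j)}$. Its trace is at distance at least $1/(8j)$ from every function equivalent to $g$.*

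### A.2 Counting nodes from moving minima

For variables $\tau$ and $y_{ij}$, with $0\le i\le4$ and $1\le j\le3$, put $u_i=y_{i1}+y_{i2}+y_{i3}$ and

$$h_0=(\tau+u_0)^2,\qquad h_i=\big(\tau-(\tau+u_i)^2\big)^2\quad(1\le i\le4).$$

For a constant $c>0$, let

$$H=(1+h_0)\big((c+h_1)(c+h_2)+c+h_3+h_4\big).\tag{2}$$

This is strictly increasing in each $h_i$.

**Lemma 1 (Size lower bound).** *Suppose a tree equals $H$ near the origin. Its binary nodes are $+,-,\times,/$, its constants are arbitrary, and its unary nodes are arbitrary continuous functions on intervals. If it has $n_v$ variable leaves and $n_u$ unary nodes, then $n_v\ge24$ and $2n_v+n_u\ge57$.*

*Proof.* Throughout, "extremum" means a two-sided strict local extremum. We use three facts.

1. A function on an interval has at most countably many extrema.
2. If $\psi,\beta$ are continuous and $\psi\circ\beta$ has an extremum at $u$, then $\beta$ has one at $u$ or $\psi$ has one at $\beta(u)$. Indeed, $\beta-\beta(u)$ has a constant nonzero sign just to each side of $u$. Equal signs give the first case. Opposite signs give the second, by the intermediate value theorem.
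3. Call a map *arithmetic* if it is a composition of binary operations, each with one argument held fixed. Such a map is either constant, or injective and locally strictly monotone.

Every variable occurs in the tree, since $H$ depends on it. Call block $i$ *good* if one of $y_{i1},y_{i2},y_{i3}$ occurs exactly once. In each good block keep one such variable, and set all the other $y$-variables of the tree to zero. The kept variable then equals $u_i$. Let $A_i$ be the largest subtree that contains $u_i$ and no other kept variable. These subtrees are disjoint.

*The subtrees have moving extrema.* For small real $r$, put $\gamma_0(r)=-r^2$ and $\gamma_i(r)=r-r^2$ for $i\ge1$. Fix $\tau=r^2$. Each $h_i$ has an isolated zero at $u_i=\gamma_i(r)$. So $H$, as a function of the kept variables, has a strict local minimum at this point. We claim that $A_i(r^2,\cdot)$ has an extremum at $\gamma_i(r)$.

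This is immediate if $A_i$ is the whole tree. Otherwise its parent $B$ is a binary node whose subtree contains at least two kept variables. The tree depends on these variables only through $B$. Hence, on a punctured ball in these variables, $B$ never takes its value at the center. The punctured ball is connected, so $B$ has a strict local maximum or minimum at the center. When only $u_i$ varies, $B$ is an arithmetic function of $A_i$, and fact 3 proves the claim.

By fact 3, the path from $u_i$ to the root of $A_i$ contains a unary node. By fact 1, $A_i$ contains a $\tau$-leaf.

*For $i\ge1$, $A_i$ has two unary nodes and two $\tau$-leaves.* Suppose it has only one unary node or only one $\tau$-leaf. In either case we can write

$$A_i(\tau,u)=\mu'_\tau\big(\psi(\beta(\tau,u))\big),\qquad\beta(\tau,u)=\mu_\tau(\alpha(u)).$$

Here $\alpha,\psi$ are continuous and independent of $\tau$, the maps $\mu_\tau,\mu'_\tau$ are arithmetic, and $\beta$ is the value of a subtree. If there is one unary node, it is $\psi$, and $\alpha$ is the identity. If there is one $\tau$-leaf, $\beta$ is the node where its path meets that of $u$, the map $\psi$ collects everything above $\beta$, and $\mu'_\tau$ is the identity.

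For $\tau=r^2$ both arithmetic maps are nonconstant, because $A_i$ has an extremum. By facts 2 and 3, for each small $r$ either $\alpha$ has an extremum at $\gamma_i(r)$ or $\psi$ has one at $\beta(r^2,\gamma_i(r))$. Since $\gamma_i$ is injective near 0, the first case occurs for only countably many $r$. Thus the continuous function $r\mapsto\beta(r^2,\gamma_i(r))$ has countable range, and so it is constant.

Compare $r$ with $-r$. Injectivity of $\mu_{r^2}$ gives $\alpha(\gamma_i(r))=\alpha(\gamma_i(-r))$. The tree depends on $u_i$ only through $\alpha$. Evaluating at $\tau=0$ therefore gives $(r-r^2)^4=(r+r^2)^4$, which is false for small $r>0$.

*Counting.* Charge to each block its own variable leaves in the original tree. If the block is good, also charge the $\tau$-leaves and unary nodes of $A_i$. Nothing is charged twice, and we obtain these lower bounds.

| Block | Contribution to $n_v$ | Contribution to $2n_v+n_u$ |
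|---|---|---|
| not good | 6 | 12 |
| good, $i\ge1$ | 5 | 12 |
| good, $i=0$ | 4 | 9 |

Hence $n_v\ge4+4\cdot5=24$ and $2n_v+n_u\ge9+4\cdot12=57$. □

A tree with $n_c$ constant leaves has size $2(n_v+n_c)-1+n_u$. A tree for $H$ therefore has at least 56 nodes, and it has no constants if it has at most 57. The same holds after an invertible affine change of each variable, because substituting such a change leaves $n_v$ and $n_u$ unchanged.

### A.3 Identifying the formula from one value

The tree $T$ in (1) has 24 leaves, 23 binary nodes and ten calls to $\varphi$. Let $\mathcal C$ be the finite set of trees in $z=(s,y)\in\mathbb R^{16}$ that have no constants and at most 57 nodes.

**Lemma 2 (Test point).** *There are a rational point $z^*$ and a rational polynomial $G$ such that the ten arguments of $G$ in $T[G](z^*)$ are distinct and the following holds. Suppose $T'\in\mathcal C$ has at least 24 leaves and $T'[G](z^*)=T[G](z^*)$. Then $T'$ has 57 nodes, and $T'[\varphi](z)=T[\varphi](z)$ for every continuous $\varphi$ and every $z$ at which the left side is defined.*

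*Proof.* Give $C(\mathbb R)$ the topology of locally uniform convergence. For $T'\in\mathcal C$, let $E(T')$ be the set of $(z,\varphi)$ at which $T'$ is defined and equals $T$.

The domain of each primitive is open or closed. By induction, every tree is defined on a locally closed set and is continuous there. So $E(T')$ is locally closed, and it is nowhere dense unless it has interior. The condition that the ten arguments are distinct is open, and it holds for $\varphi(u)=u^2$ and generic $z$. Rational points and rational polynomials are dense. We can therefore choose $(z^*,G)$ satisfying this condition and lying outside every nowhere dense $E(T')$.

For $T'$ as in the statement, $E(T')$ then contains a nonempty open set $O$. For some $D\ge19$, the pairs $(z,p)\in O$ with $p$ a polynomial of degree at most $D$ form a nonempty open subset $O_D$ of a finite-dimensional space.

Choose $(z,p)\in O_D$ at which the ten arguments of $T$ are distinct and the following quantities are nonzero: $p'$ at each argument, $W_1$, $W_2$, and both outer factors of (1). This is possible because each requirement is the nonvanishing of a polynomial in $(z,p)$, and $p(u)=u^2$ shows that none of these polynomials is identically zero.

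Fix one of the ten arguments, and add to $p$ a small multiple of a narrow smooth bump centered there. By the chain rule, the value of $T$ changes. If $T'$ made no call at this argument, a narrow enough bump would leave its value unchanged, which is impossible inside $O$. So $T'$ has at least ten calls. Its leaves and binary nodes number at least 47. It therefore has exactly 57 nodes and no unary library function.

By induction on the tree, $T'[p](z)$ is now a quotient of polynomials in $(z,p)$ whose denominator is nonzero wherever $T'$ is defined. It agrees with the polynomial $T[p](z)$ on $O_D$, and hence wherever it is defined. Finally, given $\varphi$ and $z$, interpolate $\varphi$ at the at most twenty arguments of $T$ and $T'$ by a polynomial of degree at most 19. This changes neither value. □

### A.4 Writing a computation as functional equations

A *system* has finitely many continuous functions $t_1,\dots,t_r$ on $[0,1]$, called *tracks*. Some tracks are prescribed to equal given rational affine functions, and the rest are unknown. It has finitely many equations

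$$t_l(\lambda(x))=t_i(x)\,t_j(x)+t_k(x)\quad(0\le x\le1),\qquad\lambda(x)\in\{x,\ x/2,\ (1+x)/2\}.\tag{3}$$

The track $t_1$ is unknown and occurs only on left sides.

**Lemma 3 (Universal systems).** *From a program for an effectively analytic set $S$, one can compute a system whose solutions have as first tracks exactly the members of $S$.*

*Proof.* *The machine.* We use a nondeterministic counter machine. It has finitely many states, numbered from 0, and finitely many counters with values in $\mathbb N$. A step increments a counter, tests a counter for zero and decrements it if it is positive, or chooses between two next states. Such machines can simulate any algorithm (Minsky, 1967). One counter $k$ starts at 1 and is never decremented. The other counters start at 0.

Whenever the machine is in state 0, it makes an *assertion* about a function $g$, in terms of five counters $a,d,e,v,v'$:

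$$|e\,g(x)-v+v'|\le3\quad\text{for all }x\in(0,1)\text{ with }a<dx<a+1.\tag{4}$$

In round $j=1,2,\dots$, the machine guesses the $j$th term of a sequence. If the sequence $\zeta$ guessed so far is not in $\mathcal T$, it loops forever. Otherwise it finds $d\ge1$ such that $p_\zeta$ varies by at most $2^{-j}$ on each interval $[a/d,(a+1)/d]$. For $a=0,\dots,d-1$, it asserts (4) with $e=2^j$ and with $v-v'$ an integer nearest to $2^jp_\zeta(a/d)$. It then increments $k$. No other step changes $k$ or enters state 0.

The assertions of round $j$ hold if $\|g-p_\zeta\|\le2^{-j}$, and they imply $\|g-p_\zeta\|\le5\cdot2^{-j}$. So $g\in S$ exactly when there is an infinite run in which $k\to\infty$ and every assertion about $g$ is true.

*Copies of $g$.* We record step $n$ of the run at the points $\xi_n(x)=2^{-n-1}(1+x)$, $x\in[0,1]$. Introduce tracks $m,X,\Gamma$ with

$$m(\xi_0(x))=x(1-x),\qquad X(\xi_0(x))=x^2(1-x),\qquad\Gamma(\xi_0(x))=g(x)\,x(1-x),$$

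and require $t(x/2)=t(x)/4$ for each of the three. For continuous $g$ these equations have a unique continuous solution. At $\xi_n(x)$ it satisfies

$$m=4^{-n}x(1-x),\qquad X=mx,\qquad\Gamma=m\,g(x).$$

*The run.* Introduce a vector $R$ of tracks for the state and the counters. Require $R(\xi_0(x))=x(1-x)\rho_0$, where $\rho_0$ is the initial configuration.

The relation "$\rho'$ is a successor of $\rho$" is a finite disjunction over transitions. Each transition fixes the state of $\rho$, may require a counter to be $0$ or at least $1$, and makes $\rho'-\rho$ a fixed integer vector. In this relation replace $\rho$ by $R(x)$ and $\rho'$ by $4R(x/2)$, and multiply every constant term by $m(x)$. Require the result for all $x\in[0,1]$.

For $0<x<1$, the vectors $\rho_n(x)=R(\xi_n(x))/m(\xi_n(x))$ then form an infinite run. They are integer vectors that depend continuously on $x$, so the run is the same for all $x$. Conversely, every infinite run gives a solution $R=m\rho_n$ on the $n$th interval. This is continuous at 0 because $\|\rho_n\|=O(n+1)$. Where $m$ vanishes, so do $R(x)$ and $R(x/2)$, and the homogeneous conditions hold trivially.

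*The assertions.* Let $Q$ be the track of the state, and let $A,D,E,V,V',K$ be the tracks of the corresponding counters. Write $[h]=\max(h,0)^3$, and require

$$\Pi:=[m-Q]\cdot[DX-Am]\cdot[(A+m)m-DX]\cdot\big[(E\Gamma-(V-V')m)^2-9m^4\big]=0.\tag{5}$$

At $\xi_n(x)$ with $0<x<1$, all four factors are nonzero exactly when step $n$ is in state 0 and (4) fails at $x$. So (5) says that every assertion is true.

*Infinitely many rounds.* Introduce a track $C$ with

$$x^2C(x)K(x)=m(x)^2.\tag{6}$$

If $k_n$ is the value of $k$ at step $n$, this says that

$$C(\xi_n(x))=\frac{4x(1-x)}{(1+x)^2\,k_n}\qquad(0<x<1).$$

Such a function extends continuously to $[0,1]$ if and only if $k_n\to\infty$. Together, the conditions so far can be satisfied exactly when $g\in S$.

*Normal form.* The inequality $h\le0$ is equivalent to $[h]=0$, and an equality is a pair of inequalities. For nonnegative expressions, conjunction and disjunction of vanishing correspond to sum and product. So each condition says that some expression built with $+,\times,[\cdot]$ vanishes. Its inputs are rationals, $x$, and tracks evaluated at $x$, $x/2$ or $(1+x)/2$.

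Give each subexpression its own track. Replace each relation $t=[h]$ by

$$t=w^2,\qquad t=h^3+w'^2,\qquad ww'=0.$$

These imply $t=[h]$. Conversely, they are satisfied by the continuous functions $w=\max(h,0)^{3/2}$ and $w'=\max(-h,0)^{3/2}$. Using prescribed tracks for the rationals and for $x$, every remaining relation splits into equations of the form (3). Finally, add a new first track with $t_1(x)=g(x)\cdot1+0$. □

### A.5 The laws and the proof of Theorem 1

**Data that do not depend on $S$.** Take $z^*=(s^*,y^*)$ and $G$ from Lemma 2. Let $\mathcal A$ be the finite set of arguments passed to $G$ by trees in $\mathcal C$ that are defined at $z^*$. Suppose that $\varphi=G$ on $\mathcal A$ and that $T'\in\mathcal C$ is defined at $(z^*,\varphi)$. Induction over subtrees gives

$$T'[\varphi](z^*)=T'[G](z^*).\tag{7}$$

Let $b_i$ be the value of $s+Y_i$ at $z^*$. Choose a rational $\eta\in(0,1)$ and an integer $L$ with the following properties.

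- As $z$ ranges over $\|z-z^*\|_\infty\le\eta$, the ten arguments of $T[G]$ range over ten disjoint compact intervals.
- These intervals and $\mathcal A$ lie in $(-L,L)$.
- None of the five *windows* $(b_i,b_i+\eta)$ meets $\mathcal A$.

Put $I=[-L,L+903]$ and $\kappa=L+906$.

**Coordinates.** Take the system of Lemma 3, with $\ell$ equations and no unused tracks. Put $N=10(\ell+2)$ and $\delta=\eta/(N+4)$. The box $\Omega$ consists of the points

$$s=s^*+\delta\sigma,\quad0\le\sigma\le N+1,\qquad y_{ij}=y^*_{ij}+\delta y'_{ij},\quad|y'_{ij}|\le\tfrac13.$$

With $u_i=\sum_jy'_{ij}\in[-1,1]$, we have $s+Y_i=b_i+\delta(\sigma+u_i)$.

**Storing the tracks.** The track $t_1$ is stored on $U$ as the trace of $\varphi$. Every other track $t$ is stored on its own interval, as $t(x)=\varphi(a_t+4\delta x)$.

For each equation (3), add a prescribed *address track*. Its value at $x$ is the point where $t_l(\lambda(x))$ is stored, which is a rational affine function of $x$. There are at most $5\ell$ tracks, and $20\ell\delta<2$. So we can choose disjoint rational storage intervals, inside $(L+900,L+903)$ for prescribed tracks and inside $(L+903,L+906)$ for the unknown tracks other than $t_1$.

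For equation number $e$, let $a_{e,1},\dots,a_{e,4}$ be the left endpoints of the storage intervals of $t_i$, $t_j$, $t_k$ and its address track.

**The first law.** Put $a_i=L+2i$ for $1\le i\le4$, and $c=L+10$. Define $P$ on $I$ by the following rules, interpolating linearly across the gaps and continuing as a constant to the right endpoint.

1. On $[-L,L]$ outside the windows, $P=G$.
2. In window 0, $P(b_0+\delta w)=0$ for $1\le w\le N-3$, except for a tent of height 1 on each interval $10e+1\le w\le10e+3$, where $1\le e\le\ell$. For $|w-N|\le2$, $P(b_0+\delta w)=1+(w-N)^2$.
3. In window $i\ge1$,
$$P(b_i+\delta w)=\begin{cases}G(b_i+\delta w),&0\le w\le3,\\ a_{e,i}-s^*-10e\delta,&10e-1\le w\le10e+5,\quad1\le e\le\ell,\\ a_i-s^*-N\delta-\delta(w-N)^2,&N-5\le w\le N+2.\end{cases}$$
4. On four *tables*, $P(a_i+\delta v)=c+v^2$ for $-29\le v\le1$. Also $P(c+h)=-h$ for $0\le h\le841$.
5. On the storage interval of each prescribed track, $P$ stores that track.

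These rules are consistent, since $\delta<1/30$. The function $P$ is continuous and piecewise polynomial, with rational coefficients and breakpoints. Any such function can be written with $+,-,\times$ and $\max(x,b)=(x+b+|x-b|)/2$. So $f=P$ is an explicit law on $I$.

**The second law.** Let $P_0$ be $P$ with the tents removed, extended to $\mathbb R$ by constants. Put $F=T[P_0]$ on $\Omega$. This law is also explicit. Now let $\varphi$ be any continuous function that equals $P$ on $I$. We compare $T[\varphi]$ with $F$ in three regions.

*Region $0\le\sigma\le2$.* Here $\sigma+u_i\le3$. By rules 1 and 3, the ten arguments are those of $T[G]$, and they avoid the tents. So $T[\varphi]=F$. Moreover $P=G$ on $\mathcal A$, so $F(z^*)=T[G](z^*)$.

*Region $N-4\le\sigma\le N+1$.* Put $\tau=\sigma-N$. By rule 3, the outer argument of $W_i$ is $a_i+\delta(\tau-(\tau+u_i)^2)$, which lies in table $i$. Hence $W_i=c+h_i$ and $\varphi(W_4)=-h_4$. All calls lie in $I$ and avoid the tents, so $T[\varphi]=F$. Near $\tau=0$, $y'=0$, the first factor is $1+h_0$. Thus $F$ equals the function $H$ of (2) there, and Lemma 1 applies to $F$.

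*Region $2\le\sigma\le N-4$.* Here $F=0$. The first factor of $T[\varphi]$ lies in $[0,1]$. It vanishes unless $\sigma=10e+4x$ with $1\le e\le\ell$ and $0<x<1$. For every such $\sigma$, it is positive for some $u_0$. At these points rule 3 makes the outer argument of $W_i$ equal to $a_{e,i}+4\delta x$, whatever the value of $u_i$. The second factor of $T[\varphi]$ is therefore

$$t_i(x)t_j(x)+t_k(x)-t_l(\lambda(x)),\tag{8}$$

the residual of equation $e$.

By continuity at $x=0$ and $x=1$, we conclude that for every continuous $\varphi$ equal to $P$ on $I$,

$$T[\varphi]=F\text{ on }\Omega\iff\text{the tracks stored in }\varphi\text{ solve the system.}\tag{9}$$

*Proof of Theorem 1(b).* Let $g\in S$, and take a solution with $t_1=g$. Store it, put $\varphi=P$ on $I$, and extend continuously. By (9), the trees $\varphi(x),\varphi(x),T$ describe $(f,f,F)$ with 61 nodes and trace $g$.

Conversely, take any description with at most 61 nodes, and let $T'$ be its tree for $F$. By Lemma 1, $T'$ has at least 56 nodes. So one of the two trees for $f$ has at most two nodes. This is why $f$ is listed twice.

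The function $P$ is nonconstant and vanishes on an interval. It is therefore neither a constant, nor $x$, nor a library function of $x$. So both trees for $f$ have at least two nodes, one of them is $\varphi(x)$, and $\varphi=P$ on $I$.

It follows that $T'$ has at most 57 nodes. By Lemma 1, it has no constants and at least 24 leaves. By (7),

$$T'[G](z^*)=T'[\varphi](z^*)=F(z^*)=T[G](z^*).$$

Lemma 2 now shows that $T'$ has 57 nodes and that $T[\varphi]=T'[\varphi]=F$ on $\Omega$. The total size is thus 61. By (9) and Lemma 3, the trace lies in $S$.

The construction is computable from the program for $S$, because $z^*,G,\eta,L$ are fixed finite data. □

*Proof of Theorem 1(c).* The shortest description of $f$ is $\varphi(x)$, which constrains $\varphi$ only on $I$.

For $F$, replace $\varphi(W_4)$ in (1) by $W_4$. This gives a tree with 56 nodes, the minimum allowed by Lemma 1. Put $\varphi=P_0\circ P_0$ on table 4 and on the range interval of the outer argument of $W_4$ in $T[G]$. Put $\varphi=P_0$ on the other nine range intervals and the other three tables. These compact intervals are disjoint from one another and from $U$, so $\varphi$ extends continuously with any trace.

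In the first two regions above, the new tree reproduces $T[P_0]$. In the third, its first factor is zero. So it describes $F$. □

*Proof of Theorem 1(a).* We noted in Section 2 that $S(\mathbf f)$ is nonempty. Fix the minimum size. Up to the values of their constants, there are finitely many lists of trees of that size.

For each list, the condition that the trees are defined and fit the laws is arithmetical in $\varphi$ and the constants. To see this, proceed upward through the trees. A continuous function on a compact box is zero, or nonnegative, if and only if it is so at the rational points. It is positive, or nowhere zero, if and only if it is so at the rational points with a uniform rational margin. These tests cover the fit and the domains of all primitives. Projecting onto the trace gives a $\Sigma^1_1$ set. □

### A.6 Consequences for learning

*Proof of Corollary 2.* Part (a) is Theorem 1 for singletons.

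For (b), let $\omega=\sum3^{-n}$, summed over the Gödel numbers of true sentences of arithmetic. The function $g(x)=x+\omega x^2$ is hyperarithmetic, so it is forced. Every $h$ equivalent to $g$ satisfies

$$\omega=\frac{2\big(h(1)-2h(\frac12)+h(0)\big)}{4h(\frac12)-h(1)-3h(0)}.$$

An algorithm as in (b) would therefore yield one that prints rationals converging to $\omega$ with positive probability. By the Lebesgue density theorem, we can fix finitely many initial coin tosses so that this probability exceeds $1/2$.

A rational $q$ is then below the irrational number $\omega$ exactly when, with probability above $1/2$, only finitely many outputs are at most $q$. That probability equals $\sup_n\inf_t\pi_{n,t}$, where $\pi_{n,t}$ is the probability that no output after the $n$th is at most $q$ during the first $t$ steps. The numbers $\pi_{n,t}$ are computable rationals. So $\omega$ is arithmetical, and hence so is the set of true sentences, a contradiction.

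For (c), take a computable tree. Let $S$ contain the function $x$, and let it also contain $x^2$ exactly when the tree has an infinite branch. A program for $S$ can be computed from the tree. The laws of Theorem 1(b) determine the operator exactly when there is no infinite branch. □

*Proof of Theorem 3(a).* Suppose that $g$ is forced and that some shortest description has a Lipschitz operator. Then $g$ is Lipschitz. Fix the trees of this description.

For each argument of each node, choose a rational compact interval that contains its range and lies in the domain of the primitive. For a denominator, this means an interval that excludes zero. Choose an integer $M$ such that $[-M,M]$ contains these intervals, $U$ and all constants. Choose an integer $M'$ that bounds $|\varphi|$ and its Lipschitz constant on $[-M,M]$. Let $\mathcal K$ be the compact space of functions on $[-M,M]$ and constants that obey these bounds. It has computable finite nets of every radius.

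Evaluate the trees at a point of $\mathcal K$, clipping each argument to its chosen interval. Let $\Delta$ be the largest clipping plus the largest misfit over the boxes. This is a computable nonnegative function on $\mathcal K$, and it has a zero. Every zero extends to a shortest description and so has trace $g$.

Given a rational $\varepsilon>0$, search for a polygon $p$ such that

$$\min_{\mathcal K}\ \max\big(\Delta,\ \varepsilon-\|\text{trace}-p\|\big)>0.$$

The minimum is computable, so its positivity can be confirmed in finite time. By compactness, it is positive exactly when $\|g-p\|<\varepsilon$. Thus $g$ is computable.

Conversely, let $g$ be computable and Lipschitz. In Lemma 3, use a deterministic machine whose $j$th round computes a polygon within $2^{-j}$ of $g$. Its only run completes every round, so we can omit the track $C$ and equation (6).

On the $n$th interval, the tracks $m,X,\Gamma,R$ have Lipschitz constants $O((n+1)2^{-n})$. They are therefore Lipschitz on $[0,1]$. All other tracks arise from Lipschitz functions by affine substitutions, polynomials, and the map $h\mapsto\max(h,0)^{3/2}$, so they too are Lipschitz. Extend the operator linearly across the gaps and by constants at the ends. The proof of Theorem 1(b) applies unchanged. □

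*Proof of Theorem 3(b).* Use the deterministic machine just described, with the polygon $x$ in every round. Make it wait so that round $i$ makes no assertion before step $\max_{j\le2^i}\Lambda(j)$. The resulting laws force $g(x)=x$.

Let $g_j(x)=x+x(1-x)/j$. Its second difference at $0,\frac12,1$ has absolute value $1/(2j)$. So its distance from every affine function is at least $1/(8j)$.

Build $\varphi_j$ from $g_j$ and the same run, computing all auxiliary tracks by their defining formulas. The functions $g_j$ are uniformly bounded and uniformly Lipschitz, so the $\varphi_j$ have a common Lipschitz constant. Each equals $P$ on $I$. Every equation of the system holds, except possibly the final equation $\Pi=0$ of (5).

Since $\|g_j-g\|\le1/(4j)$, the assertions of round $i$ hold for $g_j$ whenever $2^i\le j$. An assertion can therefore fail only at a step $n\ge\Lambda(j)$.

At step $n$, each counter is at most $n+1$ and $m\le4^{-n-1}$. Also $0\le g_j\le1$. So $m,X,\Gamma$ and all counter tracks lie in $[0,\frac14]$, and the last three factors of (5) are at most 1. The first factor is at most $m^3$, because $Q\ge0$. Hence $0\le\Pi\le2^{-\Lambda(j)}$ everywhere. By (8), $\|T[\varphi_j]-F\|\le2^{-\Lambda(j)}$. □

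### A.7 Scope of the result

The classification concerns exact laws, the library of Section 2, and all continuous unary operators. It describes their restrictions to $U$. The integer $\kappa$ comes from the generic choice in Lemma 2, and we have not calculated it. The results do not apply to a spline or network of fixed size, which is the kind of finite-parameter restriction made by Anonymous (2026). They limit the guarantees that can hold once that size is left unbounded.
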